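# Closest Worlds Can Be No Better Than Chance on Causal Models with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every recursive causal model can be reproduced by ordering possible worlds, and some models with feedback cannot. We show that, once feedback is allowed, neither formalism even approximates the other. For infinitely many $n$ there is a model on $n$ binary variables, uniquely solvable under every intervention, with the following property. For each variable $Y$, every closest-world structure gives the correct value of $Y$ for at most a fraction $1/2+2^{-\Omega(n)}$ of the interventions on the other variables. Conversely, almost every ordering of the $2^n$ worlds is equally far from all uniquely solvable models. The order of the exponent is optimal in both directions. We also show that any finite, uniquely solvable model that no ordering reproduces exactly yields such a failure for one variable, after it is copied many times and an observer variable is added. The exponential bounds use randomly chosen functions or orderings. An explicit model gives a polynomial bound.

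## 1 Introduction

There are two standard ways to evaluate the sentence "$Y$ would be $y$ had $X$ been $x$." One orders the possible worlds by closeness to the actual world and inspects the closest one in which $X=x$ [Stalnaker, 1968; Lewis, 1973]. The other replaces the structural equations for $X$ by constants and solves the resulting system.

Galles and Pearl (1998) asked whether the two procedures obey the same laws. They proved that composition and effectiveness, which both procedures satisfy, are complete for models with a given causal ordering. For models with feedback they found a further law, reversibility, that orderings need not satisfy. They also suggested that a causal model supplies its own measure of closeness, obtained by counting local interventions.

Halpern (2013) corrected and sharpened this comparison. Recursive models correspond to a subclass of closest-world structures, but there is a three-variable model with unique solutions that no such structure reproduces. The two formalisms are therefore incomparable. Zhang (2013) characterized the causal models that do validate Lewis's logic.

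These results concern exact agreement, and the discrepancies they exhibit can be small. In Halpern's example, one ordering handles 25 of the 27 interventions correctly. One might therefore hope to extend the correspondence to feedback models in approximate form, with a well-chosen ordering answering most counterfactual questions correctly.

This paper shows that no such extension exists, even if "most" means 51 percent. We construct binary, uniquely solvable models on which every ordering has an exponentially small advantage over a coin toss, when all interventions are counted equally. This holds for every variable, even if the ordering is tailored to that variable. We know of no earlier quantitative separation of the two formalisms.

Section 2 gives the definitions and recalls Halpern's example. Section 3 shows that any single failure of exact agreement can be amplified to chance-level agreement on one variable. Section 4 extends the failure to all variables, proves the converse, and shows that the exponents have the right order. Section 5 gives an explicit example, and Section 6 discusses the scope of the results.

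## 2 Causal Models and Closest Worlds

### 2.1 Definitions

Throughout, there are finitely many variables, each with a finite domain. The state of the exogenous variables is held fixed and omitted from the notation.

**Definition 1 (world, intervention)** A *world* assigns a value to every variable. An *intervention* $x$ assigns values to some of the variables, possibly none, and leaves the others *free*. We write $|x|$ for the number of variables that $x$ sets, and $[x]$ for the set of worlds that agree with $x$.

**Definition 2 (causal model)** A *causal model* has one equation $V_i=f_i$ for each variable $V_i$, where $f_i$ is a function of the other variables. For every intervention $x$, exactly one world in $[x]$ must satisfy the equations of all variables left free by $x$. This world is the *solution* $s(x)$.

These are the models of Galles and Pearl, called $\mathcal T_{\rm uniq}$ in [Halpern, 2000]. The potential response $Y_x$ is the value of $Y$ in $s(x)$. A model is *recursive* if its causal graph, which records the variables on which each $f_i$ depends, is acyclic.

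**Definition 3 (ranking)** A *ranking* $\prec$ is a linear order on the worlds. The *closest world* $c(x)$ is the first member of $[x]$. A model is *rankable* if some ranking has $c(x)=s(x)$ for all $x$.

Recursive models are rankable [Halpern, 2013]. To see this, list the variables in causal order and compare two worlds at the first variable on which they differ. Prefer the value prescribed by that variable's equation, and order the other values in a fixed way.

**Definition 4 (agreement)** For a model $M$, a ranking $\prec$ and a variable $Y$, the *agreement* ${\rm agr}_Y(M,\prec)$ is the fraction of interventions leaving $Y$ free for which $c(x)$ and $s(x)$ give $Y$ the same value.

Closest-world semantics also permits ties, incomparabilities and infinitely many worlds [Lewis, 1973; Burgess, 1981]. We first check that none of these can increase agreement.

**Definition 5 (closest-world structure)** A *closest-world structure* is a set of points with a reflexive, transitive relation $\le$, each point being labeled by a world. An *$x$-point* is a point with label in $[x]$. The structure *answers* $Y=y$ to $x$ if there is at least one $x$-point, and for every $x$-point $p$ there is an $x$-point $q\le p$ such that all $x$-points $q'\le q$ have $Y=y$.

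This is the usual truth condition, except that a vacuously true counterfactual does not count as an answer.

**Lemma 1** *For every closest-world structure there is a ranking that gives all the answers the structure gives.*

**Proof:** We choose the worlds one at a time. Let $W$ be the set not yet chosen. Among the points with label in $W$, take a point $p$ that minimizes the number of members of $W$ occurring as labels at or below $p$. Choose the label of $p$ next. When no point has a label in $W$, append the remaining worlds in any order.

Suppose the structure answers $Y=y$ to $x$. Consider $W$ and $p$ at the stage when $c(x)$ was chosen. Then $[x]\subseteq W$ and $p$ is an $x$-point. Take $q\le p$ as in Definition 5. By minimality, the same members of $W$ occur at or below $q$ as at or below $p$. Hence $c(x)$ labels a point at or below $q$, and so has $Y=y$. □

Every upper bound on agreement for rankings therefore bounds the fraction of correct answers given by any closest-world structure. By averaging, it also holds for probability mixtures of structures.

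We will often restrict a ranking to some of the variables. Split the variables into two sets, and fix an intervention $z$ on the second set. Order the assignments $v$ to the first set by the positions of the worlds $c(v,z)$. Call this the *induced ranking*, and let $c'$ be its closest-world map. For every intervention $x$ on the first set,

$$c(x,z)=c(c'(x),z). \tag{1}$$

In particular, for fixed $z$, the world $c(x,z)$ is a function of $c'(x)$.

We use two forms of Hoeffding's (1963) inequality. The average of $p$ independent $[0,1]$-valued variables exceeds its mean by more than $t$ with probability at most $e^{-2pt^2}$. For independent uniform signs $\ell_i$ and real numbers $a_i$, the event $|\sum\ell_ia_i|>t(\sum a_i^2)^{1/2}$ has probability at most $2e^{-t^2/2}$.

### 2.2 Example: The Three-Variable Loop

Let $L$ be the binary model

$$Z_1=\neg Z_2\wedge Z_3,\qquad Z_2=\neg Z_3\wedge Z_1,\qquad Z_3=\neg Z_1\wedge Z_2. \tag{2}$$

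This is the example of [Halpern, 2013]. The same equations occur in the study of processes without causal order [Baumeler and Wolf, 2016].

Setting $Z_1=0$ leaves the equations $Z_2=0$ and $Z_3=Z_2$. Setting $Z_1=1$ leaves $Z_3=0$ and $Z_2=\neg Z_3$. Both systems are recursive, so by cyclic symmetry every nonempty intervention has a unique solution. With no intervention, $Z_1=1$ would require both $Z_3=1$ and $Z_3=0$, so by symmetry the only solution is $000$.

Writing $*$ for a free variable, we have:

| $x$ | $1{*}0$ | ${*}10$ | $01{*}$ | $0{*}1$ | ${*}01$ | $10{*}$ |
|---|---|---|---|---|---|---|
| $s(x)$ | 110 | 010 | 011 | 001 | 101 | 100 |
| other world in $[x]$ | 100 | 110 | 010 | 011 | 001 | 101 |

A ranking that reproduced $L$ would place each solution before the world beneath it. These six requirements form a cycle, so $L$ is not rankable. The failure is mild, however. The ranking

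$$000\prec110\prec100\prec101\prec001\prec011\prec010\prec111$$

errs only on ${*}10$ and ${*}1{*}$.

## 3 Amplifying a Single Failure

For a causal model $K$, let $K^k$ consist of $k$ copies of $K$ with no influence between them. Let $T$ be the number of interventions of $K$. In Lemmas 2–4 we assume that $K$ is not rankable.

### 3.1 Counting Closest Worlds

**Lemma 2** *There are a set $B$ of $D\ge2$ worlds of $K$, and interventions $x^w$ for $w\in B$, such that:*

*(i) $s(x^w)=w$ and $[x^w]\subseteq B$;*

*(ii) some singular real $B\times B$ matrix $A$ has $A(w,w')\neq0$ exactly when $w'\in[x^w]$.*

**Proof:** For each intervention $x$, draw an arrow from $s(x)$ to every other world in $[x]$. If the resulting graph were acyclic, a topological order would reproduce $K$. So it contains a cycle, with vertex set $C$.

For $w\in C$, let $x^w$ be an intervention that produces the cycle's arrow out of $w$. Let $B$ be the union of these sets $[x^w]$. For $w\in B\setminus C$, let $x^w$ set every variable to its value in $w$. This gives (i).

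For $w\in C$, the set $[x^w]$ contains at least two members of $C$. In row $w$ of $A$, give these members nonzero entries that sum to zero. Set all other required entries of $A$ to 1. Then $A$ annihilates the indicator vector of $C$. □

Put

$$\theta=\frac{T-D+\sqrt{D(D-1)}}{T}<1. \tag{3}$$

For the loop $L$, the table gives $D=6$ and $T=27$, so $\theta=(21+\sqrt{30})/27<0.981$.

**Definition 6 (cell)** For an intervention $x=(x_1,\dots,x_k)$ of $K^k$, let $J(x)$ be the set of indices $i$ for which $x_i$ is one of the $x^w$. Two interventions lie in the same *cell* if they have the same set $J$ and coincide outside it. The *dimension* of the cell is $|J|$.

A cell of dimension $j$ contains $D^j$ interventions, and their solutions are all different. For uniformly random $x$, the dimension of its cell is binomial with parameters $k$ and $D/T$. Hence

$$E\Big[\Big(\frac{D-1}{D}\Big)^{j}\Big]=\Big(1-\frac1T\Big)^k,\qquad E\Big[\Big(\frac{D-1}{D}\Big)^{j/2}\Big]=\theta^k. \tag{4}$$

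The next lemma says that a ranking must send many of these interventions to the same world. Its proof adapts the rank method for the Sperner capacity of cycles [Calderbank et al., 1993; Blokhuis, 1993]. The corresponding rate for covering powers of a directed cycle by acyclic sets is determined in [Simonyi and Tóth, 2014].

**Lemma 3** *For every ranking of the worlds of $K^k$, the map $c$ takes at most $(D-1)^j$ values on a cell of dimension $j$.*

**Proof:** Fix the common part of the interventions outside $J$, and let $c'$ belong to the ranking induced on the copies in $J$. By Eq. (1) it suffices to count the values of $c'$ on the cell. These lie in $B^J$.

List them in ranking order as $w_1,\dots,w_r$, and for each $w_a$ choose an intervention $z_a$ on the copies in $J$ that comes from the cell and has $c'(z_a)=w_a$. Then $w_a\in[z_a]$, whereas $w_b\notin[z_a]$ for $b<a$.

Index the rows of $A^{\otimes j}$ by the interventions of the cell and its columns by $B^J$. An entry is nonzero exactly when the column agrees with the row's intervention. The rows $z_a$ and columns $w_b$ therefore form a triangular matrix with nonzero diagonal. Thus $r\le({\rm rank}\,A)^j\le(D-1)^j$. □

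### 3.2 Exact Agreement or Chance

The information that rankings lose can be captured by a single function, the same for all rankings.

**Lemma 4** *Let $\Sigma$ be a nonempty finite set and $k\ge1$. There is a function $H$ from the worlds of $K^k$ to $\Sigma$ such that, for every ranking and every $[0,1]$-valued function $\varphi$,*

$$\big|E\,\varphi\big(c(x),H(s(x))\big)-E\,\varphi\big(c(x),\sigma\big)\big|\le\sqrt{k\ln T+|\Sigma|}\;\theta^k. \tag{5}$$

*Here $x$ is a uniformly random intervention of $K^k$, and $\sigma$ is uniform on $\Sigma$ and independent of $x$.*

**Proof:** The difference is linear in $\varphi$ and changes sign when $\varphi$ is replaced by $1-\varphi$. It therefore suffices to prove the upper bound for $\{0,1\}$-valued $\varphi$. Put $\beta=\sqrt{k\ln T+|\Sigma|}$, and choose the values of $H$ independently and uniformly.

Fix a cell of dimension $j$ and put $r=(D-1)^j$. A *list* is a sequence of $r$ members of $B^J$, each labeled by a subset of $\Sigma$, such that every $x$ in the cell agrees on $J$ with some entry. Let $\Lambda(x)$ be the label of the first such entry. There are at most $(T^k2^{|\Sigma|})^r$ lists.

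For every ranking and every $\varphi$, the map $x\mapsto\{\sigma:\varphi(c(x),\sigma)=1\}$ on the cell is given by a list. Indeed, take the entries $w_1,w_2,\dots$ from the proof of Lemma 3, label them using Eq. (1), and repeat the last entry if necessary.

The $D^j$ solutions in the cell are distinct, so the values $H(s(x))$ are independent. For a fixed list, Hoeffding's inequality shows that

$$\frac1{D^j}\sum_{x\text{ in the cell}}\Big(\mathbf 1\{H(s(x))\in\Lambda(x)\}-\frac{|\Lambda(x)|}{|\Sigma|}\Big)\le\beta\Big(\frac{D-1}{D}\Big)^{j/2} \tag{6}$$

except with probability at most $e^{-2\beta^2r}$. The probability that some list violates Eq. (6) in this cell is thus at most

$$\big(T^k2^{|\Sigma|}e^{-2\beta^2}\big)^r<T^{-k}.$$

There are at most $T^k$ cells, so some $H$ satisfies Eq. (6) for all cells and all lists. Averaging over cells and applying Eq. (4) gives Eq. (5). □

For a $\{0,1\}$-valued function $H$, let $K^k[H]$ be $K^k$ together with an *observer* $Y$. The equation of $Y$ sets it to $H$ of the other variables, and $Y$ appears in no other equation. This is again a causal model.

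**Theorem 1** *Let $K$ be a causal model with finite domains.*

*(a) If $K$ is rankable, then $K^k[H]$ is rankable for all $k$ and $H$.*

*(b) If $K$ is not rankable, then every ranking has $c(x)=s(x)$ for at most a fraction $(1-1/T)^k$ of the interventions of $K^k$. Moreover, for every $k$ there is an $H$ such that every ranking satisfies*

$${\rm agr}_Y(K^k[H],\prec)\le\frac12+\sqrt{k\ln T+2}\;\theta^k,$$

*where $Y$ is the observer and $\theta<1$ depends only on $K$.*

**Proof:** For (a), order the worlds lexicographically, using in each copy a ranking that reproduces $K$. Break the remaining ties in favor of the world that satisfies the equation of $Y$.

For (b), the solutions in a cell of dimension $j$ are distinct, so by Lemma 3 at most $(D-1)^j$ of its interventions have $c(x)=s(x)$. Eq. (4) gives the first claim.

For the second claim, take $H$ from Lemma 4 with $\Sigma=\{0,1\}$. Given a ranking of the worlds of $K^k[H]$, leave $Y$ free and pass to the induced ranking on $K^k$. By Eq. (1), the value that the ranking assigns to $Y$ has the form $g(c'(x))$. Apply Eq. (5) to the induced ranking with $\varphi(w,\sigma)=\mathbf 1\{g(w)=\sigma\}$. The first expectation is the agreement, and the second is $1/2$. □

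## 4 Comparison of the Two Formalisms

### 4.1 A Causal Model Far from Every Ranking

Theorem 1 makes only the observer unpredictable. To treat every variable, we arrange groups of loops so that each group observes the others. Unrestricted mutual observation could destroy unique solvability. We avoid this by letting the groups jointly select some of their number to run undisturbed, while the rest observe them.

The selection uses iterated subcube partitions, as in [Savický, 2002; Kothari et al., 2015]. The resulting construction is related to the reorientation of subcubes in unique sink orientations [Szabó and Welzl, 2001; Schurr and Szabó, 2004].

**Lemma 5** *For every $t\ge0$ there is a partition of $\{0,1\}^{3^t}$ into subcubes such that:*

*(i) each coordinate is fixed, in the subcube containing a uniformly random point, with probability $(3/4)^t$;*

*(ii) some union of the subcubes contains exactly half of the points.*

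**Proof (by induction):** For $t=0$, take the two points.

For the inductive step, split the coordinates into three blocks, each carrying the previous partition. Let $g_1,g_2,g_3$ indicate membership in the union from (ii) in the three blocks. The patterns

$$000,\quad111,\quad{*}01,\quad1{*}0,\quad01{*}$$

partition $\{0,1\}^3$. For each pattern, form all products that leave a starred block entirely free and use, in each other block, a subcube with the prescribed value of $g_i$. These products partition the cube.

A given block is starred with probability $1/4$, and this event depends only on the other two blocks. This proves (i). The patterns ${*}01$ and $1{*}0$ together give (ii). □

Take $t=8$ and $m=3^8$, so that $(3/4)^8=6561/65536<1/8$. Put $Q=65536-6561=58975$ and $\Sigma=\{0,1\}\times\mathbb Z_Q$. Since $Q=1631+7\cdot8192$, there is a map $\alpha:\mathbb Z_Q\to\{0,1\}^3$ that takes the value $000$ exactly 1631 times and every other value exactly 8192 times.

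For $\sigma=((b_1,r_1),\dots,(b_m,r_m))\in\Sigma^m$, let $S(\sigma)$ be the set of coordinates fixed in the subcube containing $(b_1,\dots,b_m)$. This set is nonempty by (ii). Define the *masks*

$$a_i(\sigma)=\begin{cases}000&\text{if }i\in S(\sigma),\\[2pt] \alpha\big(\sum_{j\in S(\sigma)}r_j\big)&\text{otherwise.}\end{cases} \tag{7}$$

**Lemma 6** *The masks have the following properties.*

*(i) If $\sigma'$ agrees with $\sigma$ on $S(\sigma)$, then $a_i(\sigma')=a_i(\sigma)$ for all $i$.*

*(ii) The mask $a_i(\sigma)$ does not depend on $\sigma_i$.*

*(iii) If $\sigma$ is uniform, then $a_i(\sigma)$ is uniform on $\{0,1\}^3$.*

**Proof:** In (i), the two points lie in the same subcube, and the sums in Eq. (7) coincide.

For (ii), let $\sigma$ and $\sigma'$ differ only at $i$. If $i$ belongs to both $S(\sigma)$ and $S(\sigma')$, both masks are $000$. Otherwise (i) applies.

For (iii), the sum in Eq. (7) is uniform given $b_1,\dots,b_m$. Each nonzero mask therefore has probability $(Q/65536)(8192/Q)=1/8$. □

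**Theorem 2** *For every $k\ge1$ there is a causal model $M$ on $n=3^9k$ binary variables such that, for every variable $Y$ and every ranking,*

$$\Big|{\rm agr}_Y(M,\prec)-\frac12\Big|\le3^8\sqrt{k\ln27+2Q}\;(0.981)^k=2^{-\Omega(n)}.$$

**Proof:** *The model.* There are $m$ groups of $3k$ variables, each carrying the variables of $L^k$. In this proof $s$ denotes the solution map of $L^k$. Let $H$ be given by Lemma 4 for $L^k$ and $\Sigma$, and let $\varepsilon$ be the right-hand side of Eq. (5).

For $a\in\{0,1\}^3$, modify each of the $k$ loops by exchanging the names of the two values of $Z_l$ whenever the $l$th bit of $a$ is 1. The modified model has the solution map

$$s^a(x)=s(x\oplus a)\oplus a,$$

where $a$ is added in every loop and free variables stay free.

Suppose that $x$ leaves free a variable $Y$ in position $l$ of its loop. Flipping the $l$th bit of $a$ does not change $x\oplus a$ on that loop, so it flips the value of $Y$ in $s^a(x)$. Thus

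$$\text{for uniform }a,\text{ the value of }Y\text{ in }s^a(x)\text{ is uniform.} \tag{8}$$

For a world $w=(w_1,\dots,w_m)$, put $\sigma(w)=(H(w_1),\dots,H(w_m))$. In $M$, group $i$ obeys the equations of $L^k$ modified by the mask $a_i(\sigma(w))$. By Lemma 6(ii), this mask depends only on the other groups. Hence no variable occurs on the right-hand side of its own equation.

*Unique solvability.* Let $x=(x_1,\dots,x_m)$ be an intervention. A world $w$ is a solution exactly when

$$w_i=s^{a_i(\sigma(w))}(x_i)\quad\text{for all }i. \tag{9}$$

Put $\tau=(H(s(x_1)),\dots,H(s(x_m)))$. We claim that the only solution is

$$w_i=s^{a_i(\tau)}(x_i). \tag{10}$$

The world in Eq. (10) has $w_i=s(x_i)$ for $i\in S(\tau)$, so $\sigma(w)$ agrees with $\tau$ on $S(\tau)$. By Lemma 6(i), the two give the same masks, and Eq. (9) holds.

Conversely, a world satisfying Eq. (9) has $w_i=s(x_i)$ for $i\in S(\sigma(w))$, so $\tau$ agrees with $\sigma(w)$ on $S(\sigma(w))$. Again the masks coincide, and Eq. (10) follows.

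*Agreement.* Let $Y$ belong to group $i$. Fix any $x_i$ that leaves $Y$ free, and let the other $x_j$ be independent and uniform. For a world $w$ and $\sigma\in\Sigma^m$, let $\psi(w,\sigma)$ be 1 if $w$ and $s^{a_i(\sigma)}(x_i)$ give $Y$ the same value, and 0 otherwise. By Eq. (10), the ranking is correct with probability $E\,\psi(c(x),\tau)$.

Replace the coordinates of $\tau$ in this expression, one at a time, by fresh independent uniform members of $\Sigma$. Replacing $\tau_i$ changes nothing, by Lemma 6(ii).

To replace $\tau_j$ for $j\ne i$, condition on the interventions in all groups other than $j$ and on the replacements already made. The other coordinates of the second argument are then constant. By Eq. (1), $c(x)$ is a function of $c'(x_j)$, where $c'$ belongs to the ranking induced on group $j$. Since $\tau_j=H(s(x_j))$, Lemma 4 shows that the replacement changes the expectation by at most $\varepsilon$.

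After all replacements, the second argument of $\psi$ is uniform and independent of $c(x)$. By Lemma 6(iii) and Eq. (8), the expectation is then exactly $1/2$. The total change is at most $m\varepsilon$, and averaging over $x_i$ completes the proof. □

### 4.2 A Ranking Far from Every Causal Model

Galles and Pearl observed that closest-world semantics can violate reversibility. Typically the discrepancy is as large as in Theorem 2.

**Theorem 3** *Choose a ranking of the worlds of $n$ binary variables uniformly at random. With probability tending to 1 as $n\to\infty$, every causal model $M$ on these variables and every variable $Y$ satisfy*

$$\Big|{\rm agr}_Y(M,\prec)-\frac12\Big|\le\sqrt{3n}\;(0.997)^{n-1}.$$

**Proof:** Fix $Y$ and put $N=n-1$. Leave $Y$ free, and let $c'$ belong to the ranking induced on $\{0,1\}^N$. For $w\in\{0,1\}^N$, let $\ell(w)=\pm1$ record which of the two worlds extending $w$ comes first. The ranking's answer to $x$ is encoded by $\ell(c'(x))$.

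By symmetry the induced ranking is uniform. Exchanging the two worlds that extend $w$ flips $\ell(w)$ and leaves the induced ranking and the other signs unchanged. Hence, given the induced ranking, the signs are independent and uniform.

We establish two properties of the ranking and then apply them to an arbitrary model.

*Most closest worlds come early.* Let $W_0$ consist of the first $\lceil1.7^N\rceil$ members of the induced ranking. Call $x$ *late* if $[x]\cap W_0=\emptyset$. This has probability at most

$$\exp(-1.7^N2^{-|x|})\le\big(2^{|x|}/1.7^N\big)^{1/2}.$$

The expected fraction of late interventions is therefore at most

$$\Big(\frac{1+2\sqrt2}{3\sqrt{1.7}}\Big)^N<0.98^N.$$

By Markov's inequality, except with probability $(98/99)^N$, at most $2.97^N$ of the $3^N$ interventions are late.

*The signs cancel on every interval.* For $v\in\{0,1\}^N$ and a set $R$ of coordinates, the *interval* $I(v,R)$ consists of the interventions that agree with $v$ and set every coordinate in $R$. There are $4^N$ intervals.

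For an interval $I$, let $\nu_I(w)$ be the number of $x\in I$ with $c'(x)=w$, and put $\mu(I)=\max_w\nu_I(w)$. Then $\sum_w\nu_I(w)^2\le|I|\mu(I)$. By Hoeffding's inequality, except with probability $2\cdot4^Ne^{-2N}$, every interval satisfies

$$\Big|\sum_{x\in I}\ell(c'(x))\Big|\le2\sqrt{N\,|I|\,\mu(I)}. \tag{11}$$

Both failure probabilities are exponentially small. So, with probability tending to 1, both properties hold for all $n$ choices of $Y$. Assume that they do.

*Application to a model.* Let $M$ be any causal model. For $v\in\{0,1\}^N$, let $R_v$ be the set of variables whose equations fail in the world $(v,f_Y(v))$. An intervention leaving $Y$ free has this world as its solution exactly when it lies in $I_v=I(v,R_v)$. The intervals $I_v$ therefore partition the $3^N$ interventions, and $Y_x$ is constant on each of them.

Counting each intervention with weight $z^{N-|x|}$ gives

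$$\sum_v(1+z)^{N-|R_v|}=(2+z)^N.$$

Since $|I_v|=2^{N-|R_v|}$, the choice $1+z=2^{4/3}$ yields

$$\sum_v|I_v|^{4/3}=(1+2^{4/3})^N\le3.52^N. \tag{12}$$

Let $d(v,w)$ denote Hamming distance. A member of $I_v$ that agrees with $w$ must leave free all coordinates where $v$ and $w$ differ. Hence $\nu_{I_v}(w)\le|I_v|2^{-d(v,w)}$. If $w\notin W_0$, every intervention counted by $\nu_{I_v}(w)$ is late. By Hölder's inequality and Eq. (12),

$$\begin{aligned}
\sum_v\mu(I_v)&\le2.97^N+\sum_v|I_v|\max_{w\in W_0}2^{-d(v,w)}\\
&\le2.97^N+3.52^{3N/4}\Big(\sum_{w\in W_0}\sum_v16^{-d(v,w)}\Big)^{1/4}\\
&\le2.97^N+2^{1/4}\Big(3.52^3\cdot1.7\cdot\frac{17}{16}\Big)^{N/4}\\
&\le3\cdot2.98^N.
\end{aligned}$$

The last step uses $3.52^3\cdot1.7\cdot17/16<78.8<2.98^4$.

By Eq. (11) and the Cauchy–Schwarz inequality, the numbers of agreements and disagreements differ by at most

$$2\sqrt N\sum_v\sqrt{|I_v|\mu(I_v)}\le2\sqrt{N\cdot3^N\cdot3\cdot2.98^N}.$$

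Dividing by $2\cdot3^N$ and using $\sqrt{2.98/3}<0.997$ proves the theorem. □

Adding hidden endogenous variables to $M$ does not help. Give each visible variable the equation that returns its value when all other visible variables are set. A visible assignment $v$ satisfies this new equation exactly when $s(v)$ satisfies the old one. The new equations therefore form a causal model on the visible variables with the same answers.

### 4.3 Optimality of the Exponents

A small advantage over chance is always available. For questions about one variable, it can be exponentially small only if there are both large interventions and a large amount of feedback.

**Theorem 4** *Let $M$ be a binary causal model, $Y$ a variable, and $d\ge0$ an integer. Consider interventions that leave $Y$ free.*

*(a) Some probability distribution over rankings gives the correct value of $Y_x$ with probability $(1+3^{-d})/2$ for every $x$ with $|x|\le d$.*

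*(b) If deleting $d$ variables makes the causal graph acyclic, then some probability distribution over rankings gives the correct value of $Y_x$ with probability $(1+2^{-d})/2$ for every $x$.*

**Proof:** (a) Encode $Y_x$ by a sign $g(x)$, and define

$$h(x)=\sum_{x'\subseteq x}(-1)^{|x|-|x'|}\,2^{|x'|}\,g(x'),$$

where $x'$ ranges over the restrictions of $x$. Then $|h(x)|\le3^{|x|}$, and Möbius inversion gives

$$2^{-|x|}\sum_{x'\subseteq x}h(x')=g(x). \tag{13}$$

Form a random recursive model as follows. Give each variable other than $Y$ an independent, uniformly chosen constant as its equation. For an assignment $v$ to these variables, let $x'$ be the part of $v$ that differs from the constants. If $|x'|\le d$, let the equation of $Y$ return at $v$ a random sign with mean $3^{-d}h(x')$. Otherwise let it return anything.

Under an intervention $x$ with $|x|\le d$, the part $x'$ is a uniformly random restriction of $x$. By Eq. (13), the answer has mean $3^{-d}g(x)$. Each of these recursive models is rankable, which proves (a).

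(b) Let $F$ be the set of $d$ deleted variables. For $\delta\in\{0,1\}^F$, replace the equations of $F$ by the constants $\delta$. This gives a recursive model, with solution map $s_\delta$. Say that $\delta$ *passes* at a world $w$ if the original equations give $f_i(w)=\delta_i$ for all $i\in F$.

For each $x$, exactly one $\delta$ passes at $s_\delta(x)$, and for that $\delta$ we have $s_\delta(x)=s(x)$. Indeed, if $\delta$ passes, then $s_\delta(x)$ satisfies the original equations of all free variables. So it equals $s(x)$, and $\delta=(f_i(s(x)))_{i\in F}$. Conversely, for this $\delta$ the world $s(x)$ solves the modified equations, and $\delta$ passes there.

Choose $\delta$ uniformly and take a ranking that reproduces $s_\delta$. Leave $Y$ free and form the induced ranking of the assignments $v$ to the other variables. Now rank the worlds primarily by $v$. Of the two worlds extending $v$, put $s_\delta(v)$ first if $\delta$ passes there, and otherwise toss a coin.

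By Eq. (1), $s_\delta(c'(x))=s_\delta(x)$. The answer to $x$ is therefore correct for one value of $\delta$ and is a fair coin for all the others. □

For the loop, the model $L^k[H]$ of Theorem 1 has only $3k$ variables besides $Y$, and deleting $2k$ of them makes its graph acyclic. Hence the best advantage that can be guaranteed for a single variable is $2^{-\Theta(d)}$, under either meaning of $d$.

Taking $d=n-1$ in (b) shows that, for every binary model and every $Y$, some ranking has agreement at least $1/2+2^{-n}$. The exponent in Theorem 2 therefore has the right order. So does the exponent in Theorem 3, because the proof of (a) applies to an arbitrary table of answers and produces recursive causal models.

## 5 Parity Observers: An Explicit Example

The function $H$ above was chosen at random and may have no short description. Chance-level agreement also occurs with very simple equations, though our bound then decays more slowly.

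Start with $L^k$. For each subset $P$ of its $3k$ variables, add an observer $Y_P$ equal to the parity of the variables in $P$. There are $q=8^k$ observers and $n=q+3k$ variables in all. Every equation is either one of those in Eq. (2) or a parity of at most $\log_2n$ variables.

**Theorem 5** *In this model $M$, every ranking satisfies*

$$\frac1q\sum_P{\rm agr}_{Y_P}(M,\prec)\le\frac12+\frac32(0.981)^k.$$

*Consequently, its agreement averaged over all $n$ variables is at most $1/2+O(n^{-0.009})$.*

**Proof:** Fix an intervention $z$ on the observers and a cell of $L^k$ of dimension $j$. Divide the cell into classes according to the closest world $c(x,z)$. By Eq. (1) and Lemma 3, there are at most $5^j$ classes.

On a class $G$, the ranking gives each observer a constant value. The correct value of a free observer $Y_P$ is encoded by $\chi_P(s(x))$, where $\chi_P$ is the parity character and $s$ is the solution map of $L^k$. The solutions $s(x)$ for $x\in G$ are distinct. Orthogonality of the characters and the Cauchy–Schwarz inequality give

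$$\sum_P\Big|\sum_{x\in G}\chi_P(s(x))\Big|\le q\sqrt{|G|}.$$

Summing over the classes gives at most $q\sqrt{5^j6^j}$. By Eq. (4), summing over the cells gives at most $q\,27^k\theta^k$. This bounds the excess of correct over incorrect answers about the observers left free by $z$.

There are $3^q$ choices of $z$, and there are $q\,3^{q-1}27^k$ questions about observers in all. The excess is therefore at most a fraction $3\theta^k$ of these questions, which proves the first claim. The second follows because the loop variables form a fraction $3k/n$ of all variables and $0.981<8^{-0.009}$. □

## 6 Conclusions and Discussion

The correspondence between recursive causal models and closest-world semantics has no approximate extension to all uniquely solvable models. Each formalism contains systems of counterfactuals that the other predicts only at chance level. In the causal-to-closest-world direction, the bound covers every measure of closeness, including the count of local interventions proposed by Galles and Pearl and any weighted version of it.

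Theorem 1 locates the boundary. Consider any class of finite causal models that is closed under taking independent copies and adding an observer. If rankings achieve a fixed advantage over chance on every binary variable of every model in the class, then every model in the class is exactly rankable. Keeping several orderings and choosing one to suit the antecedent is also expensive. When $K$ is not rankable, reproducing all solutions of $K^k$ in this way requires at least $(1-1/T)^{-k}$ rankings.

The scope of the results should be kept in mind. Agreement is measured uniformly over interventions, and a typical intervention sets about two thirds of the variables. Theorem 4(a) shows that interventions of bounded size always allow a constant advantage on any one variable. The constant in the exponent of Theorem 2 is very small, and we have not optimized it. Our models meet the requirement of unique solutions, but we make no claim that their equilibria are dynamically stable.

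Two questions remain open here. The first is whether the exponential bound of Theorem 2 can be attained by explicit equations with short descriptions. The second is whether agreement in a binary model can approach one half when only the structural equations themselves are tested, that is, when each intervention sets every variable but $Y$.

## References

[Baumeler and Wolf, 2016] Ä. Baumeler and S. Wolf. The space of logically consistent classical processes without causal order. *New Journal of Physics*, 18:013036.

[Blokhuis, 1993] A. Blokhuis. On the Sperner capacity of the cyclic triangle. *Journal of Algebraic Combinatorics*, 2:123–124.

[Burgess, 1981] J. P. Burgess. Quick completeness proofs for some logics of conditionals. *Notre Dame Journal of Formal Logic*, 22:76–84.

[Calderbank et al., 1993] A. R. Calderbank, P. Frankl, R. L. Graham, W.-C. W. Li, and L. A. Shepp. The Sperner capacity of linear and nonlinear codes for the cyclic triangle. *Journal of Algebraic Combinatorics*, 2:31–48.

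[Galles and Pearl, 1998] D. Galles and J. Pearl. An axiomatic characterization of causal counterfactuals. *Foundations of Science*, 3:151–182.

[Halpern, 2000] J. Y. Halpern. Axiomatizing causal reasoning. *Journal of Artificial Intelligence Research*, 12:317–337.

[Halpern, 2013] J. Y. Halpern. From causal models to counterfactual structures. *Review of Symbolic Logic*, 6:305–322.

[Hoeffding, 1963] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

[Kothari et al., 2015] R. Kothari, D. Racicot-Desloges, and M. Santha. Separating decision tree complexity from subcube partition complexity. arXiv:1504.01339.

[Lewis, 1973] D. Lewis. *Counterfactuals*. Harvard University Press.

[Savický, 2002] P. Savický. On determinism versus unambiguous nondeterminism for decision trees. ECCC Report TR02-009.

[Schurr and Szabó, 2004] I. Schurr and T. Szabó. Finding the sink takes some time. *Discrete and Computational Geometry*, 31:627–642.

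[Simonyi and Tóth, 2014] G. Simonyi and Á. Tóth. A generalization of Witsenhausen's zero-error rate for directed graphs. arXiv:1406.0767.

[Stalnaker, 1968] R. Stalnaker. A theory of conditionals. In N. Rescher, editor, *Studies in Logical Theory*, pages 98–112. Blackwell.

[Szabó and Welzl, 2001] T. Szabó and E. Welzl. Unique sink orientations of cubes. In *Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science*, pages 547–555.

[Zhang, 2013] J. Zhang. A Lewisian logic of causal counterfactuals. *Minds and Machines*, 23:77–93.
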